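# A Short Proof of the Inner Bound for Secure Multi-terminal Strong Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two encoders observe correlated sources and transmit over a multiple-access wiretap channel. A decoder with side information must produce actions that have a prescribed joint distribution with the sources, while an eavesdropper learns nothing about either. Ramachandran, Oechtering and Skoglund gave an inner bound on the rates of shared randomness that suffice for this task over finite alphabets. We give a short, self-contained proof of their bound. One application of Jensen's inequality covers encoding, decoding and secrecy, and one chain rule assembles the code. The bound needs a qualification: with exactly $n$ channel uses for $n$ source symbols, none of its three decodability constraints may be an equality between positive quantities. An example shows that the bound is false without this qualification. With $n+o(n)$ channel uses it holds unconditionally. In the same two forms, we also prove their characterization for conditionally independent sources, deterministic legitimate links and unlimited shared randomness at the second encoder.

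## I. Introduction

Strong coordination asks the nodes of a network to produce actions whose joint distribution is close in total variation to an i.i.d. target [2], [3]. When the nodes use a channel that can be overheard, the actions should also be independent of the eavesdropper's observation. The shared randomness of the nodes then has two jobs: it generates correlation and it conceals it.

We consider the model of Ramachandran, Oechtering and Skoglund [1]. Two encoders communicate with one decoder over a multiple-access wiretap channel (MAC-WT), and each shares an independent random index with the decoder. The central result of [1] is an inner bound on the rates of these indices. Our purpose is to simplify its proof.

Point-to-point coordination over a noiseless link was solved in [3], and noisy links were studied in [4]. Noiseless multiple-access networks were treated by random binning in [5], and by typicality encoders and time sharing between corner points in [6]. Likelihood-based protocols for quantum versions of the noiseless problem, built on a multipartite covering lemma, appear in [7].

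The proof in [1] uses the output statistics of random binning (OSRB) framework [8]. It invokes the OSRB theorem, the Slepian–Wolf theorem and a randomness extraction lemma. It also introduces extra shared randomness, removes it again, and finishes with Fourier–Motzkin elimination. The proof below needs none of these steps, and it uses no typical sets.

Its ingredients have earlier sources. Deriving an encoder from an idealized joint distribution is due to Cuff [3] and was developed in [9]. Resolvability for multiple-access channels goes back to Steinberg [10]. Bounding the resolvability divergence by Jensen's inequality appears in [11], [12], and for two users in [13]. Yassaee, Aref and Gohari [14] analyzed stochastic decoders by Jensen's inequality. Treating a source auxiliary and a channel auxiliary as one codeword is taken from [1]. The simplification here comes from measuring covering by a divergence and decoding by a conditional entropy. Both are then expected logarithms of the same sum, and they add in a chain rule.

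**Main Contributions.**

- We prove the inner bound [1, Theorem 1], including time sharing and strong secrecy, from one elementary lemma (Theorem 1). With exactly $n$ channel uses, we exclude positive equality in a decodability constraint. With $n+o(n)$ uses, nothing is excluded.
- We show that this exclusion cannot be dropped (Proposition 1).
- We prove the characterization [1, Theorem 3], with the same qualification in its direct part and none in its converse (Theorem 2).

The outer bound and the cribbing model of [1] are not considered.

**Notations:** Alphabets are finite, rates are nonnegative, and logarithms have base 2. Boldface denotes a block of $n$ letters, $p(\mathbf a)$ is the product p.m.f., and $W_{\sim i}$ is $W^n$ without its $i$th letter. We write $p^{\rm U}$ for a uniform p.m.f. and $\|\cdot\|$ for total variation distance. We use Pinsker's inequality in the form $\|P-Q\|^2\le D(Q\|P)$. We also use the *continuity bound* [15, Theorem 17.3.3]: p.m.f.'s on $\mathcal A$ at distance $\delta\le 1/4$ have entropies differing by at most $2\delta\log(|\mathcal A|/2\delta)$.

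Section II describes the model, Section III states the results, and Section IV gives the example. Sections V and VI contain the proofs, and Section VII concludes. Boundary cases and cardinality bounds are in the appendices.

## II. System Model

Fix a target p.m.f. $q_{X_1X_2WY}$ and a memoryless MAC-WT $p(\tilde y,\tilde z|\tilde x_1,\tilde x_2)$. The sources and side information $(\mathbf X_1,\mathbf X_2,\mathbf W)$ are i.i.d. according to $q_{X_1X_2W}$. The indices $K_j$, $j\in\{1,2\}$, are uniform on $[1:2^{nR_{0j}}]$ and independent of each other and of $(\mathbf X_1,\mathbf X_2,\mathbf W)$.

**Definition 1.** A *code* with $n'\ge n$ channel uses consists of two randomized encoders $p^{{\rm Enc}_j}(\tilde x_j^{n'}|\mathbf x_j,k_j)$ and a randomized decoder $p^{\rm Dec}(\mathbf y|k_1,k_2,\mathbf w,\tilde y^{n'})$. The eavesdropper observes $\tilde Z^{n'}$.

**Definition 2.** A pair $(R_{01},R_{02})$ is *achievable* if some sequence of codes induces p.m.f.'s with

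$$\big\|p^{\rm ind}_{\mathbf X_1\mathbf X_2\mathbf W\mathbf Y\tilde Z^{n'}}-q_{\mathbf X_1\mathbf X_2\mathbf W\mathbf Y}\cdot p^{\rm ind}_{\tilde Z^{n'}}\big\|\to0. \tag{1}$$

The codes have *strong secrecy* if also

$$I(\tilde Z^{n'};\mathbf X_1,\mathbf X_2,\mathbf W,\mathbf Y)\to0. \tag{2}$$

**Definition 3.** The region $\mathcal R$ is the closure of the set of pairs achievable with $n'=n$; this is the region of [1]. The region $\mathcal R^+\supseteq\mathcal R$ is defined in the same way with $n'=n+o(n)$. Their projections onto the $R_{01}$ axis, which correspond to unlimited $R_{02}$, are $\mathcal R_\infty$ and $\mathcal R^+_\infty$.

## III. Main Results

We consider p.m.f.'s of the form

$$q(x_1,x_2,w)\,p(t)\prod_{j=1}^2\big[p(u_j|x_j,t)\,p(v_j|t)\,p(\tilde x_j|v_j,t)\big]\,p(\tilde y,\tilde z|\tilde x_1,\tilde x_2)\,p(y|u_1,u_2,w,t). \tag{3}$$

Such a p.m.f. is *admissible* if $p(x_1,x_2,w,y|t)=q(x_1,x_2,w,y)$ for every $t$. An inequality is *critical* if its two sides are equal and positive.

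**Theorem 1 (Achievable Rate Region).** *Suppose that, for some admissible p.m.f.,*

$$
\begin{align}
I(V_1;V_2,\tilde Y|T)&\ge I(U_1;X_1|U_2,W,T) \tag{4a}\\
I(V_2;V_1,\tilde Y|T)&\ge I(U_2;X_2|U_1,W,T) \tag{4b}\\
I(V_1,V_2;\tilde Y|T)&\ge I(U_1,U_2;X_1,X_2|W,T) \tag{4c}\\
R_{01}&\ge I(U_1;X_1,X_2,Y|W,T)-I(U_1;U_2|W,T)\notag\\&\quad+I(V_1;\tilde Z|T)-I(V_1;V_2,\tilde Y|T) \tag{4d}\\
R_{02}&\ge I(U_2;X_1,X_2,Y|W,T)-I(U_1;U_2|W,T)\notag\\&\quad+I(V_2;\tilde Z|T)-I(V_2;V_1,\tilde Y|T) \tag{4e}\\
R_{01}&\ge I(U_1;X_1,X_2,Y|W,T)+I(U_2;X_2|U_1,W,T)\notag\\&\quad+I(V_1;\tilde Z|T)-I(V_1;\tilde Y|T)-I(V_2;V_1,\tilde Y|T) \tag{4f}\\
R_{02}&\ge I(U_2;X_1,X_2,Y|W,T)+I(U_1;X_1|U_2,W,T)\notag\\&\quad+I(V_2;\tilde Z|T)-I(V_2;\tilde Y|T)-I(V_1;V_2,\tilde Y|T) \tag{4g}\\
R_{01}+R_{02}&\ge I(U_1,U_2;X_1,X_2,Y|W,T)\notag\\&\quad+I(V_1,V_2;\tilde Z|T)-I(V_1,V_2;\tilde Y|T). \tag{4h}
\end{align}
$$

*Then $(R_{01},R_{02})\in\mathcal R^+$. If none of (4a)–(4c) is critical, then $(R_{01},R_{02})\in\mathcal R$. Both conclusions remain true when achievability also requires (2).*

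**Remark 1.** In [1], membership in $\mathcal R$ is asserted without the restriction on (4a)–(4c). The binning theorems used there require strict inequalities. Closure supplies strictness in (4d)–(4h), but it cannot do so in (4a)–(4c), which contain no rates. Section IV shows that the unrestricted statement is false.

The bound is tight in the following case, identified in [1].

**Theorem 2 (Conditionally Independent Sources and Deterministic Legitimate Channel).** *Let $I(X_1;X_2|W)=0$ and $\tilde Y=(\tilde Y_1,\tilde Y_2)$, where $\tilde Y_j$ is a function of $\tilde X_j$. Then $\mathcal R_\infty^+$ is the set of rates $R_{01}$ such that*

$$
\begin{align}
H(\tilde Y_1|T)&\ge I(U_1;X_1|W,T) \tag{5a}\\
H(\tilde Y_2|T)&\ge I(U_2;X_2|W,T) \tag{5b}\\
R_{01}&\ge I(U_1;X_1,Y|X_2,W,T)-H(\tilde Y_1|\tilde Z,T) \tag{5c}
\end{align}
$$

*for some admissible p.m.f. One may take $|\mathcal U_1|\le d$, $|\mathcal U_2|\le d^2$ and $|\mathcal T|\le3$, where $d=|\mathcal X_1||\mathcal X_2||\mathcal W||\mathcal Y|$. In particular, these conditions are necessary for $R_{01}\in\mathcal R_\infty$. They are sufficient for it when neither (5a) nor (5b) is critical.*

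## IV. Example: A Critical Constraint Can Prevent Coordination

**Example 1.** Let $X_1$ have p.m.f. $(\frac12,\frac18,\frac18,\frac18,\frac18)$, so that $H(X_1)=2$, and let $Y=X_1$. Let $\tilde Y=\tilde X_1$ be a noiseless quaternary channel, and let $X_2,W,\tilde X_2,\tilde Z$ be constant. Choose $U_1=X_1$, let $V_1=\tilde X_1$ be uniform, and let $U_2,V_2,T$ be constant. Every rate pair then satisfies (4) and (5), and (4a) reads $2\ge2$.

**Proposition 1.** *In Example 1, $\mathcal R$ is empty.*

*Proof.* Let $\mathcal B=\{\mathbf x_1:q(\mathbf x_1)\le2^{-2n-2}\}$. The central limit theorem gives $\Pr(\mathbf X_1\in\mathcal B)\to\frac12$. For any code with $n'=n$ and any value $k$ of $(K_1,K_2)$,

$$\Pr(\mathbf Y=\mathbf X_1\in\mathcal B\mid k)\le 2^{-2n-2}\sum_{\tilde{\mathbf y}}\sum_{\mathbf x_1}p^{\rm Dec}(\mathbf x_1|k,\tilde{\mathbf y})=\tfrac14 .$$

Hence $\Pr(\mathbf Y\ne\mathbf X_1)\ge\frac14-o(1)$. This event has probability zero under the target, so (1) fails. ∎

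## V. Proof of Theorem 1

Since the regions are closed, we may assume that (4d)–(4h) are strict. Here we also take (4a)–(4c) to be strict and $n'=n$. Appendix A reduces the remaining cases to the same argument.

The sequence $\mathbf T$ is drawn i.i.d., shown to all parties, and fixed at the end together with the codebooks. Throughout this section and Appendix A, all p.m.f.'s, independence statements and information measures are conditional on $T$ or $\mathbf T$. We omit it from the notation.

### A. Hiding a pair of sequences in two lists

Let $(\mathbf A_1,\mathbf A_2,\mathbf O)$ be i.i.d. according to an arbitrary p.m.f. $p$. For $j\in\{1,2\}$, form a list $C_j$ of length $N_j=2^{nr_j+o(n)}$. Place $\mathbf A_j$ at an independent uniform position $M_j$, and fill the other positions independently from $p(\mathbf a_j)$. Write $C=(C_1,C_2)$ and $M=(M_1,M_2)$, and let $Q$ be the resulting joint p.m.f. Let $\pi$ be the p.m.f. of two lists whose entries are *all* independent, with these same marginals. Define

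$$
\begin{aligned}
\Gamma(O)&=I(A_1;A_2)+I(A_1,A_2;O)\\
&=I(A_1;O)+I(A_2;A_1,O)=I(A_2;O)+I(A_1;A_2,O).
\end{aligned}\tag{6}
$$

The lemma says that long lists conceal the planted pair and short lists reveal it.

**Lemma 1.**

*(a) If $r_1>I(A_1;O)$, $r_2>I(A_2;O)$ and $r_1+r_2>\Gamma(O)$, then $D(Q_{C\mathbf O}\|\pi\cdot p_{\mathbf O})\to0$ exponentially.*

*(b) If $r_1<I(A_1;A_2,O)$, $r_2<I(A_2;A_1,O)$ and $r_1+r_2<\Gamma(O)$, then $H(M|C,\mathbf O)\to0$ exponentially.*

*Proof.* Put

$$\rho(\mathbf a_1,\mathbf a_2,\mathbf o)=\frac{p(\mathbf a_1,\mathbf a_2,\mathbf o)}{p(\mathbf a_1)p(\mathbf a_2)p(\mathbf o)},\qquad \Sigma=\sum_{m_1,m_2}\rho\big(C_1(m_1),C_2(m_2),\mathbf O\big).$$

Abbreviate $\rho=\rho(\mathbf A_1,\mathbf A_2,\mathbf O)$ and $\rho_j=p(\mathbf A_j,\mathbf O)/\big(p(\mathbf A_j)p(\mathbf O)\big)$. By construction,

$$Q(m,c,\mathbf o)=\frac{\pi(c)\,p(\mathbf o)}{N_1N_2}\,\rho\big(c_1(m_1),c_2(m_2),\mathbf o\big).$$

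Summing over $m$ gives $Q(c,\mathbf o)$, and dividing gives $Q(m|c,\mathbf o)$. Thus

$$D:=D(Q_{C\mathbf O}\|\pi\cdot p_{\mathbf O})=\mathbb E\log\frac{\Sigma}{N_1N_2},\qquad H:=H(M|C,\mathbf O)=\mathbb E\log\frac{\Sigma}{\rho}.$$

Averaging a term of $\Sigma$ over an unplanted entry marginalizes that entry out. Therefore

$$\mathbb E[\Sigma\mid M,\mathbf A_1,\mathbf A_2,\mathbf O]=\rho+(N_2-1)\rho_1+(N_1-1)\rho_2+(N_1-1)(N_2-1), \tag{7}$$

and Jensen's inequality yields

$$
\begin{aligned}
D&\le\mathbb E\log\Big(1+\frac{\rho_1}{N_1}+\frac{\rho_2}{N_2}+\frac{\rho}{N_1N_2}\Big),\\
H&\le\mathbb E\log\Big(1+\frac{N_1\rho_2}{\rho}+\frac{N_2\rho_1}{\rho}+\frac{N_1N_2}{\rho}\Big).
\end{aligned}
$$

Call the three ratios in the relevant line $\xi_1,\xi_2,\xi_3$. For $0<\theta\le1$, subadditivity of $x^\theta$ gives

$$\theta\ln(1+\xi_1+\xi_2+\xi_3)\le\ln(1+\xi_1^\theta+\xi_2^\theta+\xi_3^\theta)\le\xi_1^\theta+\xi_2^\theta+\xi_3^\theta .$$

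Each $\xi_l$ is $2^{o(n)}$ times a product of $n$ i.i.d. copies of a positive, finitely valued variable $\eta_l$. (The $i$th copy is a function of the $i$th letters, including $T_i$.) We have $\mathbb E\log\rho_j=nI(A_j;O)$ and $\mathbb E\log\rho=n\Gamma(O)$. By (6), the three hypotheses therefore say exactly that $\mathbb E\ln\eta_l<0$ for $l=1,2,3$.

The function $\theta\mapsto\mathbb E\eta_l^\theta$ equals 1 at $\theta=0$ and has derivative $\mathbb E\ln\eta_l$ there. For small $\theta>0$, each $\mathbb E\xi_l^\theta=2^{o(n)}(\mathbb E\eta_l^\theta)^n$ thus decays exponentially. ∎

### B. Choice of rates

Under the given p.m.f. (3), set $A_j=(U_j,V_j)$. We use three observations:

$$S=(X_1,X_2,W),\qquad B=(W,\tilde Y),\qquad F=(X_1,X_2,W,Y,\tilde Z).$$

Let $s_j=I(A_j;S)$, $f_j=I(A_j;F)$, $b_1=I(A_1;A_2,B)$ and $b_2=I(A_2;A_1,B)$. The source variables $(S,U_1,U_2,Y)$ are independent of the channel variables, and $U_1$ depends on $(S,U_2)$ only through $X_1$. Hence

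$$
\begin{aligned}
s_1&=I(U_1;W)+I(U_1;U_2|W)+I(U_1;X_1|U_2,W),\\
b_1&=I(U_1;W)+I(U_1;U_2|W)+I(V_1;V_2,\tilde Y),\\
f_1&=I(U_1;W)+I(U_1;X_1,X_2,Y|W)+I(V_1;\tilde Z),\\
I(A_1;B)&=I(U_1;W)+I(V_1;\tilde Y),
\end{aligned}
$$

and symmetrically for user 2. Also $\Gamma(S)=s_1+s_2$, since $A_1$ and $A_2$ are independent given $S$. With (6), these identities turn (4a)–(4h), in order, into

$$
\begin{gathered}
s_1<b_1,\qquad s_2<b_2,\qquad s_1+s_2<\Gamma(B),\\
f_1-R_{01}<b_1,\qquad f_2-R_{02}<b_2,\\
(f_1-R_{01})+s_2<\Gamma(B),\qquad s_1+(f_2-R_{02})<\Gamma(B),\\
\Gamma(F)-R_{01}-R_{02}<\Gamma(B).
\end{gathered}\tag{8}
$$

Put $\ell_j=\max\{s_j,f_j-R_{0j}\}$. By (6), $f_1+f_2\le\Gamma(F)$ and $\Gamma(B)\le b_1+b_2$. So (8) gives $\ell_j<b_j$ and $\ell_1+\ell_2<\Gamma(B)\le b_1+b_2$. On the open segment from $(\ell_1,\ell_2)$ to $(b_1,b_2)$, choose a point $(L_1,L_2)$ whose coordinate sum is just below $\Gamma(B)$. Then

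$$\ell_j<L_j<b_j,\qquad \Gamma(F)-R_{01}-R_{02}<L_1+L_2<\Gamma(B). \tag{9}$$

### C. The reference distribution

Draw a block of all the variables i.i.d. from (3). For each $j$, place $\mathbf A_j$ at an independent uniform position $(K_j,M_j)$ of a table $C_j$ with $2^{nR_{0j}}$ rows and $\lceil2^{nL_j}\rceil$ columns. Fill the remaining entries independently from $p(\mathbf a_j)$. Call the joint p.m.f. $Q$, write $K=(K_1,K_2)$, and let $\pi$ be the p.m.f. of two tables with all entries independent.

By (9) and Lemma 1, the following three quantities decay exponentially:

$$D\big(Q_{CK\mathbf S}\,\|\,\pi\cdot p^{\rm U}_K\cdot q_{\mathbf S}\big),\qquad H_Q(M|C,K,\mathbf B),\qquad D\big(Q_{C\mathbf F}\,\|\,\pi\cdot p_{\mathbf F}\big). \tag{10}$$

For the first two, condition on $K=k$. Rows $k_1$ and $k_2$ are then the lists of the lemma, with rates $L_1$ and $L_2$. The other rows are distributed as under $\pi$ and are independent of everything else. Apply part (a) with $O=S$ and part (b) with $O=B$. For the third quantity, apply part (a) with $O=F$ to the whole tables, viewed as lists of rates $R_{0j}+L_j$.

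### D. The code

Draw the tables from $\pi$, and write $(\mathbf u_j,\mathbf v_j)=c_j(k_j,m_j)$.

- *Encoder $j$* chooses $m_j$ with probability proportional to $p(\mathbf u_j|\mathbf x_j)/p(\mathbf u_j)$. It transmits a sample of $p(\tilde{\mathbf x}_j|\mathbf v_j)$.
- *The decoder* outputs a sample of $Q(\mathbf y|c,k,\mathbf w,\tilde{\mathbf y})$.

Where these rules are undefined, any choice will do. Let $P$ be the joint p.m.f. induced by this random code.

The encoders agree with $Q$. Indeed,

$$Q(c,k,m,\mathbf s)=\pi(c)\,p^{\rm U}(k)\,p^{\rm U}(m)\,q(\mathbf s)\prod_{j=1}^2\frac{p(\mathbf u_j|\mathbf x_j)}{p(\mathbf u_j)},$$

so $Q(m|c,k,\mathbf s)$ is the product of the two selection rules. Let $\Psi$ be the conditional p.m.f. of $(m,\tilde{\mathbf x}_1,\tilde{\mathbf x}_2,\tilde{\mathbf y},\tilde{\mathbf z})$ given $(c,k,\mathbf s)$ determined by the encoders and the channel. Then

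$$
\begin{aligned}
Q&=Q(c,k,\mathbf s)\cdot\Psi\cdot p(\mathbf y|\mathbf u_1,\mathbf u_2,\mathbf w),\\
P&=\pi(c)\,p^{\rm U}(k)\,q(\mathbf s)\cdot\Psi\cdot Q(\mathbf y|c,k,\mathbf b).
\end{aligned}
$$

The factor $\Psi$ cancels in $Q/P$, and $p(\mathbf y|\mathbf u_1,\mathbf u_2,\mathbf w)=Q(\mathbf y|c,k,m,\mathbf b)$. Therefore

$$D(Q\|P)=D\big(Q_{CK\mathbf S}\,\|\,\pi\cdot p^{\rm U}_K\cdot q_{\mathbf S}\big)+I_Q(\mathbf Y;M|C,K,\mathbf B).$$

The last term is at most $H_Q(M|C,K,\mathbf B)$. By (10), Pinsker's inequality and the triangle inequality, there is $\gamma>0$ such that, for large $n$,

$$\|P_{C\mathbf F}-\pi\cdot p_{\mathbf F}\|\le\|P-Q\|+\|Q_{C\mathbf F}-\pi\cdot p_{\mathbf F}\|\le2^{-\gamma n}.$$

Since $P_C=\pi$, the left side is the average over $(\mathbf t,c)$ of $\|P_{\mathbf F|\mathbf t,c}-p_{\mathbf F|\mathbf t}\|$. Fix $(\mathbf t,c)$ for which this distance is at most $2^{-\gamma n}$. By (3) and admissibility,

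$$p_{\mathbf F|\mathbf t}=q_{\mathbf X_1\mathbf X_2\mathbf W\mathbf Y}\cdot p_{\tilde{\mathbf Z}|\mathbf t}.$$

Replacing the last factor by the induced marginal of $\tilde{\mathbf Z}$ at most doubles the distance. This proves (1).

The mutual information in (2) vanishes under $p_{\mathbf F|\mathbf t}$. The continuity bound, applied to its three entropies, shows that it is $O(n2^{-\gamma n})$ under the code. This proves (2). ∎

## VI. Proof of Theorem 2

*Achievability.* Take $V_j=\tilde Y_j$ in Theorem 1. The pairs $(U_1,X_1)$ and $(U_2,X_2)$ are independent given $(W,T)$. Hence (4a), (4b) and (4d) become (5a), (5b) and (5c). Condition (4c) is the sum of (5a) and (5b), and it is not critical if they are not. Condition (4f) follows from (5b) and (5c). The others hold for large $R_{02}$.

*Converse.* We use the auxiliary variables of [1], except that $W_{\sim i}$ is moved into the time-sharing variable. This makes the factorization (3) easy to check.

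If $R_{01}\in\mathcal R_\infty^+$, there is a sequence of codes with $n'=n+o(n)$, $H(K_1)\le nR_{01}+o(n)$, and distance $\epsilon_n\to0$ in (1). Put

$$G_j=(K_j,\tilde Y_j^{n'}),\qquad U_{ji}=(G_j,X_j^{i-1}).$$

Sums below run over $1\le i\le n$. The letters $X_{ji}$ are independent given $\mathbf W$, and $K_j$ is independent of $(\mathbf X_j,\mathbf W)$. Thus

$$\sum_iI(U_{ji};X_{ji}|\mathbf W)=I(G_j;\mathbf X_j|\mathbf W)\le H(\tilde Y_j^{n'}|\mathbf W)\le\sum_iH(\tilde Y_{ji}|\mathbf W)+o(n). \tag{11}$$

Next,

$$
\begin{aligned}
nR_{01}+\sum_iH(\tilde Y_{1i}|\tilde Z_i,\mathbf W)+o(n)
&\ge H(G_1|\tilde Z^{n'},\mathbf X_2,\mathbf W)\\
&\ge H(\mathbf X_1,\mathbf Y|\tilde Z^{n'},\mathbf X_2,\mathbf W)-H(\mathbf X_1,\mathbf Y|G_1,\mathbf X_2,\mathbf W)\\
&\overset{(a)}\ge nH_q(X_1,Y|X_2,W)-\sum_iH(X_{1i},Y_i|U_{1i},X_{2i},\mathbf W)-o(n)\\
&\overset{(b)}\ge\sum_iI(U_{1i};X_{1i},Y_i|X_{2i},\mathbf W)-o(n).
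\end{aligned}\tag{12}
$$

Step (a) uses (1) with the continuity bound for the first term, and the chain rule for the second. Step (b) uses

$$H(X_{1i},Y_i|X_{2i},\mathbf W)\le H(X_{1i},Y_i|X_{2i},W_i)\le H_q(X_1,Y|X_2,W)+o(1),$$

which holds uniformly in $i$ by the same continuity bound.

For the source variables, choose $i$ uniformly. Take $(X_{1i},X_{2i},W_i,U_{1i},U_{2i},Y_i)$ and set $T_s=(i,W_{\sim i})$. Given $T_s$, the variables $(X_{1i},X_{2i},W_i)$, $X_{1,\sim i}$, $X_{2,\sim i}$, $K_1$ and $K_2$ are mutually independent. So the auxiliaries are generated by $p(u_1|x_1,t_s)p(u_2|x_2,t_s)$. The decoder's input $(G_1,G_2,\mathbf W)$ is a function of $(U_{1i},U_{2i},W_i,T_s)$, which gives the factor $p(y|u_1,u_2,w,t_s)$.

For the channel variables, use an independent run of the code and an independent uniform index. Let $T_c$ consist of that index and that run's $\mathbf W$. The two channel inputs are independent given $T_c$.

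With $T=(T_s,T_c)$, we obtain a p.m.f. of the form (3), taking $V_j=\tilde X_j$. By (11) and (12), it satisfies (5) up to $o(1)$. Marginalizing (1) to $(X_{1i},X_{2i},W_i,Y_i,W_{\sim i})$ gives

$$\mathbb E_T\big\|p_{X_1X_2WY|T}-q\big\|\le\epsilon_n. \tag{13}$$

Appendix B bounds the alphabets and passes to the limit. ∎

## VII. Conclusion

The inner bound of [1] follows from one conditional mean, (7), applied to three observations: the sources, the decoder's input, and the actions together with the eavesdropper's output. The bound can fail when a decodability constraint is critical, and $o(n)$ extra channel uses repair it. We have not determined which critical cases are achievable without them.

## Appendix A: Boundary Cases of Theorem 1

*A constraint that reads $0\ge0$.* Suppose none of (4a)–(4c) is critical.

If (4c) reads $0\ge0$, then $(U_1,U_2)$ is independent of $(X_1,X_2)$ given $W$, and hence so is $Y$. The encoders send constants, and the decoder generates $\mathbf Y$ from $\mathbf W$.

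Otherwise (4c) is strict, and by symmetry it suffices to treat the case where (4b) reads $0\ge0$. Then

$$I(U_2;X_1,X_2|U_1,W)=I(U_2;X_2|U_1,W)=0,$$

so $Y$ is independent of $(X_1,X_2)$ given $(U_1,W)$. Deleting $(U_2,V_2)$ therefore leaves an admissible p.m.f. with $A_2$ constant. It has the same values of $s_1$, $f_1$ and $I(A_1;B)$.

For the original p.m.f., $s_2=b_2$ and $\Gamma(B)=I(A_1;B)+b_2$. The third and sixth inequalities of (8) thus give $\ell_1<I(A_1;B)$. Choose $L_1$ strictly between these numbers, ignore $K_2$, and give $C_2$ a single entry.

The right side of (7) is now $\rho_1+N_1-1$, and $\rho=\rho_1$. Only the ratio $\rho_1/N_1$ or $N_1/\rho_1$ remains. So Lemma 1(a) needs only $r_1>I(A_1;O)$, and Lemma 1(b) needs only $r_1<I(A_1;O)$. This gives (10), and Section V-D applies unchanged.

*Extra channel uses.* Fix $\kappa>1$, and let $T$ and the channel variables have $n'=\lceil\kappa n\rceil$ letters. In Lemma 1, each ratio $\xi_l$ acquires $n'-n$ further i.i.d. factors $\eta_l'$, which involve only $T$ and the channel variables. Then

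$$\mathbb E\xi_l^\theta=2^{o(n)}\big[\mathbb E\eta_l^\theta\,(\mathbb E\eta_l'^{\,\theta})^{\kappa-1}\big]^n.$$

The bracket has derivative $\mathbb E\ln\eta_l+(\kappa-1)\mathbb E\ln\eta'_l$ at $\theta=0$. The whole proof therefore applies with every term of (4) that involves $V_1$ or $V_2$ multiplied by $\kappa$.

After this change, none of (4a)–(4c) is critical, and the right sides of (4d)–(4h) have moved by $O(\kappa-1)$. For any $\delta>0$, the pair $(R_{01}+\delta,R_{02}+\delta)$ is thus achievable with strong secrecy for all $\kappa>1$ close enough to 1. Let $\kappa$ decrease to 1 sufficiently slowly with $n$, and then let $\delta\to0$. This gives $(R_{01},R_{02})\in\mathcal R^+$. ∎

## Appendix B: Cardinality Bounds and the Limit in Theorem 2

The reduction below is a linear-programming form of the perturbation method [16] used in [1].

For a p.m.f. $p$ of the form (3) with constant $T$ and $V_j=\tilde X_j$, define

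$$\Phi(p)=\big(I(U_1;X_1|W)-H(\tilde Y_1),\ \ I(U_2;X_2|W)-H(\tilde Y_2),\ \ I(U_1;X_1,Y|X_2,W)-H(\tilde Y_1|\tilde Z)\big)$$

and $\Delta(p)=\|p_{X_1X_2WY}-q\|$. By (11)–(13), some convex combination of points $(\Phi,\Delta)$ is coordinatewise at most $(0,0,R_{01},0)+o(1)$.

Fix the conditional p.m.f. of all other variables given $U_1$. Vary $p(u_1)$ while preserving the p.m.f. of $(X_1,X_2,W,Y)$. This preserves $\Delta$ and the form (3). It changes $\Phi$ affinely, since only conditional entropies given $U_1$ vary.

The allowed vectors $p(u_1)$ form a polytope defined by nonnegativity and $d$ linear equations, so its vertices have at most $d$ nonzero entries. We may therefore replace $p$ by a convex combination of p.m.f.'s with $|\mathcal U_1|\le d$. The same argument for $U_2$, preserving the p.m.f. of $(U_1,X_1,X_2,W,Y)$, gives $|\mathcal U_2|\le d^2$.

With these alphabets, the set of points $(\Phi,\Delta)$ is compact, and so is its convex hull. The hull thus contains a point with $\Phi\le(0,0,R_{01})$ and $\Delta=0$. Since $\Delta\ge0$, every p.m.f. contributing to this point is admissible.

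Its first three coordinates therefore lie in the convex hull of the compact set $\{\Phi(p):\Delta(p)=0\}\subset\mathbb R^3$. Decrease the third coordinate until the point reaches the boundary of this hull. Carathéodory's theorem, applied in a supporting plane, writes the resulting point as a convex combination of at most three points of the set. Let $T$ select among them. ∎
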